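# Sharp Decay Bounds for Deep Graph Neural Diffusion with Arbitrary Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how node representations decay in DeepGRAND, a continuous-depth graph neural network designed to slow over-smoothing. The known two-sided polynomial bound for this model assumes a radial attention matrix, which forces the attention to be doubly stochastic. We prove a two-sided bound for every attention mechanism, including those that depend on depth and on the current features. Its constants are explicit in the volume growth of the graph. On every connected graph, (i) the lower constant is optimal up to a factor independent of the graph, and (ii) the upper constant is optimal up to logarithmic factors. For graphs with $n$ vertices and degree at most $\Delta$, we find the exact order of the worst upper constant. It is $1$, $(\log n)^{1/\alpha}$ or $n^{1/2-\log(1+\epsilon)/\log(\Delta-1)}/\sqrt{\log n}$ according as $1+\epsilon$ is above, at or below $\sqrt{\Delta-1}$, where $\alpha,\epsilon$ are the model parameters. We also prove an optimal lower bound on differences between nodes, and exact asymptotics for feature-dependent attention.

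## 1 Introduction

Graph neural networks (GNNs) compute node representations by repeatedly averaging over neighbors, with fixed weights (Kipf & Welling, 2017) or learned attention weights (Veličković et al., 2018). In deep networks the averaging makes different nodes look alike. This is known as over-smoothing (Li et al., 2018; Oono & Suzuki, 2020).

The paper *DeepGRAND: Deep Graph Neural Diffusion*, cited below as [DG], addresses it by damping and rescaling the graph neural diffusion GRAND of Chamberlain et al. (2021). Its main theorem (Proposition 3 there) confines the norm of each feature channel between two polynomially decaying curves. That theorem assumes radial attention, a condition which even uniform attention violates on every irregular connected graph.

### 1.1 Main contributions and outline

We remove the radial assumption and identify the constants that result.

1. We prove a two-sided bound for arbitrary attention which contains the theorem of [DG]. On each graph, its lower constant is optimal up to a constant factor and its upper constant up to logarithms (Proposition 3, the main result).

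2. For degree at most $\Delta$, the upper bound holds uniformly in the graph size exactly when $1+\epsilon>\sqrt{\Delta-1}$. We find the worst-case constant, including its logarithmic factor, in all three regimes (Proposition 4).

3. Differences between nodes obey a polynomial lower bound whose exponent and constant are optimal on every graph (Proposition 5).

4. For feature-dependent attention, we replace the two curves by an asymptotic equality (Proposition 6).

**Organization.** Section 2 recalls the model and the known bound. Section 3 shows what fails without radial attention. Section 4 states the new bounds. All proofs are in Appendix A.

### 1.2 Related work

**Over-smoothing.** Exponential over-smoothing was proved for graph convolutions by Oono & Suzuki (2020) and for attention networks by Wu et al. (2023). Chen et al. (2025) compute exact rates for linear networks with a fixed aggregation matrix. In continuous depth, Hou & Tang (2026) treat fixed irreducible attention and uniformly positive time-varying attention. These works do not cover the norm-dependent scaling in DeepGRAND. The closest result to ours is that of [DG], and we know of no later improvement of it.

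**Norm growth and volume growth.** Attention need not be a Euclidean contraction; see, for example, Viganò et al. (2026). Transient growth for non-normal matrices and approximate eigenvectors of shifts are classical (Trefethen & Embree, 2005). Using volume growth to compare diffusion in different $\ell^p$ norms goes back to Sturm (1993) and, on graphs, to Bauer et al. (2013). Those two works concern a fixed symmetric operator.

**Tools.** We use the second-moment method for percolation on trees (Lyons, 1990) and Levinson's theorem on perturbed linear systems (Eastham, 1989). We also adapt the saddle-avoidance argument of Lee et al. (2016) and Panageas & Piliouras (2017).

## 2 Background

**Notation.** Throughout, $\mathcal G$ is a connected undirected graph with $n\ge2$ vertices. We write $V_k$ for the largest number of vertices in a ball of radius $k$, so $V_0=1$. The Euclidean norm and its operator norm are $\|\cdot\|$, and $\operatorname{osc}(x)=\max_u x_u-\min_u x_u$. We fix $\alpha,\epsilon>0$ and put
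$$a=1+\epsilon .$$

A matrix $A$ is *admissible* if it is right-stochastic and $A_{uv}=0$ unless $v=u$ or $v$ is a neighbor of $u$. If $f$ maps each vertex to itself or to a neighbor, then $(A_fx)_u=x_{f(u)}$ defines an admissible matrix $A_f$. An *admissible attention* is a measurable family $A(t)$ of admissible matrices. Attention computed from the features, with any number of heads, has this form along each trajectory.

### 2.1 Graph neural diffusion and over-smoothing

GRAND evolves the features $X(t)\in\mathbb R^{n\times d}$ by $\dot X=(A-I)X$, with time playing the role of depth. In [DG], over-smoothing means exponential convergence to a fixed matrix with equal rows. A broader notion is exponential decay of the differences between nodes (Rusch et al., 2023). Bounds on feature norms alone cannot exclude the latter.

### 2.2 DeepGRAND

In DeepGRAND, each column $x$ of $X$ satisfies
$$\dot x(t)=\|x(t)\|^\alpha\,\big(A(t)-aI\big)x(t). \tag{1}$$
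Zero columns stay zero, so we assume $x(0)\neq0$. For $\kappa>0$, put
$$E_\kappa(T)=\big(\kappa\alpha T+\|x(0)\|^{-\alpha}\big)^{-1/\alpha}.$$
A matrix is *radial* if its operator norm equals its spectral radius. The main theorem of [DG] states that for right-stochastic radial $A$,
$$E_{2+\epsilon}(T)\le\|x(T)\|\le E_\epsilon(T). \tag{2}$$

## 3 Is DeepGRAND stable without radial attention?

We first record a standard fact that shows how restrictive the hypothesis is.

**Proposition 1.** *A right-stochastic matrix is radial if and only if it is doubly stochastic.*

Softmax normalizes only the rows. Without the condition on columns, both sides of equation 2 can fail.

**Proposition 2.** *Let $b\ge2$ and let $\mathcal T_h$ be the complete $b$-ary tree of height $h$. Let the root attend to itself and every other vertex to its parent. There are solutions $x_h^\pm$ of equation 1 with $\|x_h^\pm(0)\|=1$ such that*
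$$\lim_{h\to\infty}\|x_h^\pm(T)\|=\big(1+(a\mp\sqrt b)\alpha T\big)^{-1/\alpha}$$
*for every $T\ge0$ at which the bracket is positive.*

For $a<\sqrt b$, the limit for $x_h^+$ blows up at the finite depth $1/(\alpha(\sqrt b-a))$. So even at bounded degree and bounded depth, a stability guarantee may have to depend on the size of the graph.

**Remark 1.** Every $A_f$ is a limit of ordinary dot-product attention. Choose distinct unit vectors $p_u\in\mathbb R^2$ and store $(p_u,p_{f(u)})$ in four extra input channels. The softmax of the scores $\beta\langle p_{f(u)},p_v\rangle$, over $u$ and its neighbors, tends to $A_f$ as $\beta\to\infty$. Thus all our examples with constant attention are limits, on bounded depth intervals, of DeepGRAND with one head computed from the input.

## 4 Sharp bounds for arbitrary attention

### 4.1 The bound on a given graph

**Definition 1.** *Let $c_*(\mathcal G)$ be the largest and $C_*(\mathcal G)$ the smallest constant such that*
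$$c_*(\mathcal G)\,E_{2+\epsilon}(T)\le\|x(T)\|\le C_*(\mathcal G)\,E_\epsilon(T)$$
*for all admissible attentions on $\mathcal G$, all $x(0)\ne0$ and all $T\ge0$.*

We describe the growth of the graph by
$$g(r)=e^{-r}\sum_{k\ge0}\sqrt{V_k}\,\frac{r^k}{k!},\qquad \Gamma=\max_{k\ge0}\frac{\sqrt{V_k}}{a^k}.$$
The function $g$ is a Poisson average of a nondecreasing sequence. Hence it is nondecreasing, and $1\le g\le\sqrt n$. Define
$$c_g=\Big((2+\epsilon)\alpha\int_0^\infty e^{-(2+\epsilon)\alpha r}g(r)^{-\alpha}dr\Big)^{1/\alpha},\qquad C_g=\Big(\epsilon\alpha\int_0^\infty e^{-\epsilon\alpha r}g(r)^{\alpha}dr\Big)^{1/\alpha}.$$
Then $n^{-1/2}\le c_g\le1\le C_g\le n^{1/2}$.

**Proposition 3 (main result).** *On every connected graph the following hold.*

*(i) For every admissible attention and every $T\ge0$,*
$$c_g\,E_{2+\epsilon}(T)\le\|x(T)\|\le C_g\,E_\epsilon(T). \tag{3}$$
*For a particular attention, $\sqrt{V_k}$ may be replaced in $g$ by any bounded nondecreasing sequence $\sigma_k$ such that $\sigma_0=1$ and $\|A(t_1)\cdots A(t_k)\|\le\sigma_k$ for all $t_1,\dots,t_k$.*

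*(ii) The lower constant is optimal up to a factor depending only on $\alpha$:*
$$c_g\le c_*(\mathcal G)\le 8e\,(8+4/\alpha)^{1/\alpha}\,c_g .$$

*(iii) The upper constant is optimal up to logarithmic factors:*
$$\frac{\Gamma}{e\sqrt{1+\frac12\log_a n}}\le C_*(\mathcal G)\le C_g\le\Big(1+\frac\alpha2\log n\Big)^{1/\alpha}\,\Gamma .$$

For radial attention we may take $\sigma_k=1$. Both constants then equal $1$, and equation 3 becomes equation 2.

If $V_k\le Db^k$ for some real $b$ with $1\le b<a^2$, then $g(r)\le\sqrt D\,e^{(\sqrt b-1)r}$. Integrating gives
$$c_g\ge\frac1{\sqrt D}\Big(\frac{2+\epsilon}{a+\sqrt b}\Big)^{1/\alpha},\qquad C_g\le\sqrt D\Big(\frac{\epsilon}{a-\sqrt b}\Big)^{1/\alpha}. \tag{4}$$
On grids of fixed dimension, for example, every $\epsilon>0$ gives constants independent of both the size and the attention.

### 4.2 A stability threshold at bounded degree

Let $C_*(n,\Delta)$ be the maximum of $C_*(\mathcal G)$ over connected graphs with at most $n$ vertices and degree at most $\Delta$.

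**Proposition 4.** *(i) Fix $\Delta\ge3$. As $n\to\infty$, with implied constants depending only on $\alpha,\epsilon,\Delta$,*
$$C_*(n,\Delta)\asymp\begin{cases}1,&1+\epsilon>\sqrt{\Delta-1},\\[2pt](\log n)^{1/\alpha},&1+\epsilon=\sqrt{\Delta-1},\\[2pt] n^{\theta}/\sqrt{\log n},&1+\epsilon<\sqrt{\Delta-1},\end{cases}\qquad\text{where }\ \theta=\frac12-\frac{\log(1+\epsilon)}{\log(\Delta-1)}.$$

*(ii) Let $\Delta\ge5$. For every admissible attention on a graph of degree at most $\Delta$,*
$$\|x(T)\|\ge E_{1+\epsilon+\sqrt{\Delta-1}}(T).$$
*For each $T$, the infimum of the ratio of the two sides over this class is $1$.*

The orders in (i) are attained by complete $(\Delta-1)$-ary trees. These have $\Gamma\asymp1$ in the second case and $\Gamma\asymp n^\theta$ in the third. So neither logarithmic factor in Proposition 3(iii) can be improved in order.

### 4.3 Over-smoothing and exact rates

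The next result excludes over-smoothing in the broader sense of Section 2.1, for every attention.

**Proposition 5.** *For every admissible attention and every $T\ge0$,*
$$\operatorname{osc}(x(T))\ge\operatorname{osc}(x(0))\,\big(1+\epsilon\alpha\,n^{\alpha/2}\|x(0)\|_\infty^\alpha\,T\big)^{-\frac{2+\epsilon}{\epsilon\alpha}} .$$
*On every connected graph and for every $\eta>0$, there are a constant admissible attention and a nonconstant input for which the ratio of the two sides is at most $1+\eta$ for all $T$.*

Even in the radial case, the two sides of equation 2 differ asymptotically by the factor $(1+2/\epsilon)^{1/\alpha}$. We now close this gap for a given attention mechanism.

Let $A(t)=\mathsf A(X(t))$, where $\mathsf A$ is a locally Lipschitz map into the admissible matrices. Assume that $P=\mathsf A(0)$ is irreducible and reversible, with stationary distribution $\pi$. This holds for multi-head softmax attention with locally Lipschitz scores $\Psi(X_{u\cdot},X_{v\cdot})$, since $P$ is then uniform attention. Put $L=I-P$ and $\Pi=I-\mathbf 1\pi^\top$. The eigenvalues of $L$ lie in $[0,2]$. Let $\gamma$ be the smallest positive one.

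**Proposition 6.** *Under these assumptions the following hold.*

*(i) For every input and every nonzero column $x$, there are an eigenvalue $\lambda$ of $L$ and a corresponding unit eigenvector $v$ such that*
$$\big((\epsilon+\lambda)\alpha T\big)^{1/\alpha}x(T)\to v .$$
*In particular, $\|x(T)\|/E_{\epsilon+\lambda}(T)\to1$.*

*(ii) For Lebesgue-almost every $X(0)$, every column has $\lambda=0$ and $v=\pm\mathbf 1/\sqrt n$. Moreover, $T^{(\epsilon+\gamma)/(\epsilon\alpha)}\,\Pi x(T)$ converges to a nonzero $\gamma$-eigenvector of $L$.*

**Remark 2.** For typical inputs the upper curve in equation 2 is therefore asymptotically exact, and $\operatorname{osc}(x(T))/\|x(T)\|\asymp T^{-\gamma/(\epsilon\alpha)}$. The normalized features still become constant across nodes, at a polynomial rate.

## 5 Conclusion

The polynomial decay bound for DeepGRAND extends to arbitrary attention, with constants governed by the growth of balls in the graph. At bounded degree, the upper bound is uniform in the graph size precisely when $1+\epsilon>\sqrt{\Delta-1}$. Two questions remain. On an individual graph we determine the best upper constant only up to logarithms. Our sharpness results also concern worst-case attention, and we have not measured how close trained networks come to it.

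## A Technical proofs

### A.1 A change of time

A nonzero solution of equation 1 never vanishes, because it solves a linear equation with locally bounded coefficients. We may therefore use $s(t)=\int_0^t\|x\|^\alpha$ as a new time. With $\xi(s(t))=x(t)$ and $B(s(t))=A(t)$, we have
$$\xi'=(B(s)-aI)\xi,\qquad t(s)=\int_0^s\|\xi(r)\|^{-\alpha}dr. \tag{5}$$
Conversely, any admissible $B$ on $[0,S]$ and any nonzero solution $\xi$ give a solution of equation 1 on $[0,t(S)]$ through equation 5.

Let $S=s(T)$ and $\phi(s)=\|\xi(S)\|/\|\xi(s)\|$. Substituting $T=\int_0^S\|\xi\|^{-\alpha}$ into $E_\kappa$ gives the identity
$$\Big(\frac{\|x(T)\|}{E_\kappa(T)}\Big)^\alpha=\kappa\alpha\int_0^S\phi(s)^\alpha ds+\phi(0)^\alpha . \tag{6}$$

**Lemma 1.** *Let $y(s)=e^{as}\xi(s)$. For $2\le q\le\infty$ and any $s,s'$, in either order,*
$$\|y(s)\|_q\le\|y(s')\|_q\sum_{k\ge0}V_k^{1/q}\frac{|s-s'|^k}{k!},\qquad \operatorname{osc}(y(s))\le e^{|s-s'|}\operatorname{osc}(y(s')).$$

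*Proof.* A product $Q$ of $k$ admissible matrices is right-stochastic, so it increases neither $\|\cdot\|_\infty$ nor $\operatorname{osc}$. Also $Q_{uv}=0$ when $u,v$ are at distance greater than $k$, so the column sums of $Q$ are at most $V_k$. For finite $q$, Jensen's inequality gives
$$\|Qz\|_q^q\le\sum_{u,v}Q_{uv}|z_v|^q\le V_k\|z\|_q^q. \tag{7}$$
Now $y'=By$. In the Picard series for $y(s)$ in terms of $y(s')$, the $k$-th term is, up to sign, an integral of such products over a simplex of volume $|s-s'|^k/k!$. Summing over $k$ proves both bounds. ∎

The case $q=\infty$ reads
$$\|\xi(s)\|_\infty\le e^{-\epsilon(s-s')}\|\xi(s')\|_\infty\qquad(s'\le s). \tag{8}$$
In particular, solutions of equation 1 exist for all $T\ge0$.

We write $p_\mu(k)=e^{-\mu}\mu^k/k!$. Stirling's bounds give, for $k\ge0$,
$$\frac1{e\sqrt{k+1}}\le p_k(k)=\max_{\mu\ge0}p_\mu(k)\le\frac1{\sqrt{k+1}}. \tag{9}$$

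### A.2 Proofs for Section 3

*Proof of Proposition 1.* A right-stochastic matrix has spectral radius $1$. If its column sums are $1$, the first inequality in equation 7 gives $\|A\|=1$. Conversely, if $\|A\|=1$, then $\|A^\top\mathbf 1\|\le\sqrt n$ while $\langle A^\top\mathbf 1,\mathbf 1\rangle=n$. Equality in Cauchy–Schwarz forces $A^\top\mathbf 1=\mathbf 1$. ∎

*Proof of Proposition 2.* For $1\le j\le h$, let $e_j$ be the indicator of level $j$, normalized to unit length. On their span, $A=\sqrt b\,U$, where $Ue_j=e_{j+1}$ for $j<h$ and $Ue_h=0$. Note that $\|U\|\le1$. Take the inputs
$$v_\pm=h^{-1/2}\sum_{j=1}^h(\pm1)^je_j .$$
Then $\|Uv_\pm\mp v_\pm\|=h^{-1/2}$, and Duhamel's formula gives
$$\|e^{sA}v_\pm-e^{\pm s\sqrt b}v_\pm\|\le s\,e^{s\sqrt b}\sqrt{b/h}.$$
Put $\kappa=a\mp\sqrt b$. As $h\to\infty$, we get $\|\xi(s)\|\to e^{-\kappa s}$ and $t(s)\to\int_0^se^{\kappa\alpha r}dr$, locally uniformly in $s$. The clocks and their limit are strictly increasing. Hence $s(T)$ tends to the solution $S$ of $\int_0^Se^{\kappa\alpha r}dr=T$ whenever $1+\kappa\alpha T>0$. Finally, $e^{-\kappa S}=(1+\kappa\alpha T)^{-1/\alpha}$. ∎

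### A.3 Proof of Proposition 3

Put
$$F(r)=e^rg(r)=\sum_{k\ge0}\sqrt{V_k}\,\frac{r^k}{k!},\qquad \psi(r)=\frac{e^{-ar}}{F(r)}=\frac{e^{-(2+\epsilon)r}}{g(r)}.$$

**Part (i).** Lemma 1 with $q=2$, applied in both directions, gives
$$\psi(r)\le\phi(S-r)\le e^{-\epsilon r}g(r)\qquad(0\le r\le S).$$
Since $g$ is nondecreasing,
$$\phi(0)^\alpha\le e^{-\epsilon\alpha S}g(S)^\alpha\le\epsilon\alpha\int_S^\infty e^{-\epsilon\alpha r}g(r)^\alpha dr,$$
$$\phi(0)^\alpha\ge\psi(S)^\alpha\ge(2+\epsilon)\alpha\int_S^\infty\psi(r)^\alpha dr .$$
Inserting these bounds in equation 6, with $\kappa=\epsilon$ and $\kappa=2+\epsilon$ respectively, proves equation 3. We used $\sqrt{V_k}$ only as a nondecreasing bound on the norms of $k$-fold products, so the statement about $\sigma_k$ follows too.

**Part (ii).** The inequality $c_g\le c_*$ is part (i). For the other inequality, we construct a solution whose norm grows almost as fast as possible in backward time. The signs work out on bipartite graphs. So we first find one bipartite subgraph that retains the volume growth at all relevant scales.

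*Step 1: the subgraph.* Let $m(\rho)=\max_k\sqrt{V_k}\rho^k/k!$. Call $k$ *active* if it attains this maximum for some $\rho\in(0,1/4]$. For active $k$ and $1\le j\le k$, comparing the terms with indices $k$ and $k-j$ gives
$$\frac{V_{k-j}}{V_k}\le\rho^{2j}\Big(\frac{(k-j)!}{k!}\Big)^2\le\frac{16^{-j}}{k^2}. \tag{10}$$

Let $o_k$ be the center of a ball of radius $k$ with $V_k$ vertices. Give the vertices independent uniform signs $\chi_u$, and let $H$ be the subgraph of edges whose ends have opposite signs.

Fix an active $k\ge1$ and a breadth-first spanning tree of this ball, rooted at $o_k$. Its edges lie in $H$ independently, each with probability $1/2$. Let $|u|$ denote depth, and let $I_u$ be the indicator that the tree path from $o_k$ to $u$ lies in $H$. Put
$$W_k=V_k^{-1}\sum_u2^{|u|}I_u .$$
Then $\mathbb EW_k=1$. If the last common ancestor of $u$ and $u'$ has depth $i$, the covariance of $2^{|u|}I_u$ and $2^{|u'|}I_{u'}$ is $2^i-1=\sum_{j=1}^i2^{j-1}$. A subtree rooted at depth $j$ has at most $V_{k-j}$ vertices, so at most $V_kV_{k-j}$ ordered pairs have $i\ge j$. By equation 10,
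$$\operatorname{Var}W_k\le\sum_{j=1}^k2^{j-1}\frac{V_{k-j}}{V_k}\le\frac1{14k^2}.$$

Chebyshev's inequality gives $\Pr(W_k<1/2)\le2/(7k^2)$, and these bounds sum to less than $1$. Fix signs for which $W_k\ge1/2$ for all active $k\ge1$. Then for every active $k$, at least $2^{-k-1}V_k$ vertices lie within distance $k$ of $o_k$ in $H$. For $k=0$ this is trivial.

*Step 2: the solution.* On $[0,1]$, solve the Lipschitz system
$$z_u'=\begin{cases}\max\{z_v: uv\in H\},&u\text{ not isolated in }H,\\-z_u,&u\text{ isolated in }H,\end{cases}\qquad z(0)=\sum_{k\text{ active}}2^{-k-1}\mathbf 1_{\{o_k\}} .$$
We have $0<\|z(0)\|\le1$ and $z_u(r)\ge e^{-1}z_u(0)\ge0$. If $u$ is joined to $o_k$ by a path of length $j\le k$ in $H$, integrating along that path gives
$$z_u(r)\ge e^{-1}2^{-k-1}\frac{r^j}{j!}\ge e^{-1}2^{-k-1}\frac{r^k}{k!}.$$
For $r\in(0,1]$, choose $k$ attaining $m(r/4)$. Step 1 and the inequality $F(\rho/2)\le2m(\rho)$ give
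$$\|z(r)\|\ge e^{-1}2^{-3(k+1)/2}\sqrt{V_k}\,\frac{r^k}{k!}\ge\frac{m(r/4)}{4e}\ge\frac{F(r/8)}{8e}. \tag{11}$$

Let $f_r(u)$ be the first neighbor of $u$ in $H$, in a fixed order, that maximizes $z_v(r)$. For isolated $u$, put $f_r(u)=u$. This choice is measurable in $r$. The vector $w$ with entries $w_u=\chi_uz_u$ satisfies $w'=-A_{f_r}w$. Hence $\xi(1-r)=e^{ar}w(r)$ solves equation 5 on $[0,1]$, with $B(1-r)=A_{f_r}$.

Take $S=1$. By equation 11,
$$\phi(1-r)=e^{-ar}\frac{\|z(0)\|}{\|z(r)\|}\le8e\,\psi(r/8).$$
Since $\psi$ is decreasing, equation 6 with $\kappa=2+\epsilon$ yields
$$c_*^\alpha\le(8e)^\alpha(\kappa\alpha+1)\int_0^1\psi(r/8)^\alpha dr\le(8e)^\alpha\cdot8\Big(1+\frac1{\kappa\alpha}\Big)c_g^\alpha .$$
As $\kappa\ge2$, this proves (ii).

**Part (iii).** We have
$$e^{-\epsilon r}g(r)=\sum_kp_{ar}(k)\sqrt{V_k}\,a^{-k}\le\Gamma,$$
and also $e^{-\epsilon r}g(r)\le\sqrt n\,e^{-\epsilon r}$. Splitting the integral defining $C_g$ at $r=(\log n)/(2\epsilon)$ gives $C_g^\alpha\le\frac\alpha2\Gamma^\alpha\log n+1$. Since $\Gamma\ge1$, the upper estimate follows.

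For the lower estimate, fix $k$ and a ball of radius $k$ with $V_k$ vertices and center $o$. Let $f$ fix $o$ and move every other vertex one step closer to $o$. Take $B=A_f$ and $\xi(0)=\mathbf 1_{\{o\}}$. Then $A_f^k\xi(0)$ is the indicator of the ball. All terms of the exponential series are nonnegative, so at $S=k/a$ equations 6 and 9 give
$$C_*(\mathcal G)\ge\phi(0)\ge e^{-aS}\frac{S^k}{k!}\sqrt{V_k}\ge\frac{\sqrt{V_k}\,a^{-k}}{e\sqrt{k+1}}. \tag{12}$$
Choose $k$ attaining $\Gamma$. Since $\Gamma\ge1$, we have $a^k\le\sqrt n$, that is, $k\le\frac12\log_an$. ∎

### A.4 Proof of Proposition 4

Put $b=\Delta-1\ge2$. Every graph in the class satisfies $V_k\le\min(3b^k,n)$. For lower bounds we use $\mathcal T_h$ with $h=\lfloor\log_b(n/2)\rfloor$. It has degree at most $\Delta$ and fewer than $2b^h\le n$ vertices.

**Part (i), $a>\sqrt b$.** Equation 4 gives the upper bound. Taking $T=0$ shows $C_*\ge1$.

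**Part (i), $a=\sqrt b$.** Here $\Gamma\le\sqrt3$, so Proposition 3(iii) gives the upper bound.

For the lower bound, take $U$ and $v_+$ from the proof of Proposition 2. Then $\xi(s)=\sum_kp_{as}(k)U^kv_+$ has norm at most $1$. Since $\langle U^kv_+,v_+\rangle\ge1-k/h$, we also have $\|\xi(s)\|\ge1-as/h$. With $S=h/(2a)$, it follows that $\phi\ge1/2$ on $[0,S]$. Equation 6 gives
$$C_*(\mathcal T_h)^\alpha\ge\frac{\epsilon\alpha h}{2^{\alpha+1}a}\gtrsim\log n.$$

**Part (i), $a<\sqrt b$.** Equation 12 with $k=h$ and $V_h\ge b^h$ gives $C_*(\mathcal T_h)\gtrsim n^\theta/\sqrt{\log n}$.

For the matching upper bound, we show that $\phi$ can be near its largest possible value only on a short interval. Fix $q>2$ with $b^{1/q}>a$. Put $\ell=\lceil\log_bn\rceil$ and $\omega=\max(ab^{-1/q},a^{-1})<1$. Since $V_k\le3b^{\min(k,\ell)}$,
$$V_k^{1/q}a^{-k}\le3\,b^{\ell/q}a^{-\ell}\omega^{|k-\ell|}.$$
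By equation 9 and the inequality $\ell+1\le(k+1)(1+|k-\ell|)$, uniformly in $\mu$,
$$\sum_kp_\mu(k)\,\omega^{|k-\ell|}\le\frac1{\sqrt{\ell+1}}\sum_{j\in\mathbb Z}\omega^{|j|}\sqrt{1+|j|}\lesssim\ell^{-1/2}.$$
Hölder's inequality and Lemma 1 now give, for $s\le S$,
$$\|\xi(S)\|\le n^{1/2-1/q}\,\|\xi(s)\|_q\sum_kp_{a(S-s)}(k)V_k^{1/q}a^{-k}\le K\|\xi(s)\|_q,$$
where $K\lesssim n^{1/2}a^{-\ell}\ell^{-1/2}\lesssim n^\theta/\sqrt{\log n}$.

Put $\eta=2/q\in(0,1)$. For $s'\le s$, interpolation and equation 8 give
$$\|\xi(s)\|_q\le\|\xi(s)\|^\eta\|\xi(s)\|_\infty^{1-\eta}\le e^{-\epsilon(1-\eta)(s-s')}\|\xi(s)\|^\eta\|\xi(s')\|^{1-\eta}.$$
Therefore
$$\phi(s)^\eta\phi(s')^{1-\eta}\le Ke^{-\epsilon(1-\eta)(s-s')}.$$
Taking $s'=s$ shows $\phi\le K$. For $0<\delta<1$, the same inequality shows that the set $\{\phi>\delta K\}$ has diameter at most $\log(1/\delta)/(\epsilon(1-\eta))$. Hence
$$\int_0^S\phi^\alpha\le\frac{K^\alpha}{\epsilon(1-\eta)}\int_0^1\alpha\delta^{\alpha-1}\log\frac1\delta\,d\delta=\frac{K^\alpha}{\epsilon\alpha(1-\eta)}.$$
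Equation 6 gives $C_*(n,\Delta)^\alpha\le\big(1+\frac1{1-\eta}\big)K^\alpha$, as required.

**Part (ii).** Now $b\ge4$. We claim that $\langle Ax,x\rangle\ge-\sqrt b\,\|x\|^2$ for every admissible $A$. Admissible matrices are convex combinations of the matrices $A_f$, so it suffices to bound $\sum_ux_ux_{f(u)}$ from below.

Discard the nonnegative terms with $f(u)=u$. If $u$ lies on a 2-cycle of $f$, use $|x_ux_{f(u)}|\le\frac12(x_u^2+x_{f(u)}^2)$. For all other $u$, use
$$|x_ux_{f(u)}|\le\frac{\sqrt b}2x_u^2+\frac1{2\sqrt b}x_{f(u)}^2 .$$
The total coefficient of $x_v^2$ is then at most:

- $(b+1)/(2\sqrt b)$ if $f(v)=v$;
- $1+b/(2\sqrt b)$ if $v$ lies on a 2-cycle;
- $\sqrt b/2+b/(2\sqrt b)$ otherwise, because the neighbor $f(v)$ is not mapped to $v$.

Each is at most $\sqrt b$, which proves the claim. By equation 1,
$$\frac d{dt}\|x\|^{-\alpha}=\alpha\Big(a-\frac{\langle Ax,x\rangle}{\|x\|^2}\Big)\le\alpha(a+\sqrt b).$$
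Integrating gives the bound. The solutions $x_h^-$ of Proposition 2 show that it is sharp at each $T$. ∎

### A.5 Proof of Proposition 5

Lemma 1 gives $\operatorname{osc}(\xi(S))\ge e^{-(2+\epsilon)S}\operatorname{osc}(\xi(0))$. By equation 8,
$$\frac d{dt}e^{\epsilon\alpha s(t)}=\epsilon\alpha\,\|e^{\epsilon s}\xi(s)\|^\alpha\le\epsilon\alpha\,n^{\alpha/2}\|x(0)\|_\infty^\alpha . \tag{13}$$
Integrating and substituting proves the bound.

For sharpness, let $\chi\in\{\pm1\}^n$ be a proper coloring of a spanning tree, and let $f(u)$ be any neighbor of $u$ in that tree. Then $A_f\chi=-\chi$. For $0<\delta<1$, the input $\mathbf 1+\delta\chi$ gives
$$\xi(s)=e^{-\epsilon s}(\mathbf 1+\delta e^{-2s}\chi).$$
The oscillation estimate is now an equality, and the derivative in equation 13 is at least $\epsilon\alpha n^{\alpha/2}(1-\delta)^\alpha$. So for all $T$ the ratio of the two sides is at most $\big(\frac{1+\delta}{1-\delta}\big)^{(2+\epsilon)/\epsilon}$. This tends to $1$ as $\delta\to0$. ∎

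### A.6 Proof of Proposition 6

We use the following case of Levinson's theorem (Eastham, 1989, Chapter 1).

**Theorem 1 (Levinson).** *Let $M$ be a real matrix with a basis of real eigenvectors $v_j$ and eigenvalues $\mu_j$, not necessarily distinct. Let $R(s)$ be real and continuous, with $\int_0^\infty\|R\|<\infty$. Then $\xi'=(M+R(s))\xi$ has a basis of solutions of the form $e^{\mu_js}(v_j+o(1))$.*

It follows that each nonzero solution equals $e^{\mu s}(v+o(1))$ for some eigenvalue $\mu$ and corresponding eigenvector $v\ne0$.

We also need a nonautonomous version of saddle avoidance. Consider $Z'=G(\tau,Z)$, where $G$ is continuous and locally Lipschitz in $Z$, locally uniformly in $\tau$, and solutions exist for all $\tau\ge0$. Call $Z^*$ *unstable* if there is a matrix $J$ with two properties:

- $J$ has an eigenvalue with positive real part;
- for each $\delta>0$, there is a ball around $Z^*$ on which $Z\mapsto G(\tau,Z)-JZ$ is $\delta$-Lipschitz for all large $\tau$.

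**Lemma 2.** *The initial values whose solutions converge to an unstable point form a Lebesgue null set.*

*Proof.* Fix an unstable $Z^*$. Choose $\mu>0$ so that $M=J-\mu I$ has an eigenvalue with positive real part and none on the imaginary axis. Split $\zeta=\zeta_++\zeta_-$ along the unstable and stable subspaces of $M$. Define the quadratic form
$$Q(\zeta)=\int_0^\infty\big(\|e^{-rM}\zeta_+\|^2-\|e^{rM}\zeta_-\|^2\big)dr .$$
Then $\nabla Q(\zeta)\cdot M\zeta=\|\zeta_+\|^2+\|\zeta_-\|^2\ge\frac12\|\zeta\|^2$. So for small $\delta$,
$$\nabla Q(\zeta)\cdot(J\zeta+w)\ge2\mu Q(\zeta)\qquad\text{whenever }\|w\|\le\delta\|\zeta\| .$$

Take a closed ball $\mathcal B$ around $Z^*$ that corresponds to this $\delta$. For a large integer $m$, let $D_m$ be the set of values at time $m$ of solutions that stay in $\mathcal B$ for all $\tau\ge m$. This set is closed. The difference $\zeta$ of two such solutions is bounded and satisfies $Q(\zeta)'\ge2\mu Q(\zeta)$, which forces $Q(\zeta(m))\le0$. Hence $D_m$ meets each line parallel to a fixed nonzero unstable vector at most once. By Fubini's theorem, $D_m$ is null.

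The time-$m$ flow has a locally Lipschitz inverse, so the preimage of $D_m$ is null as well. The interiors of countably many balls $\mathcal B$ cover all unstable points. Taking the union over these balls and over $m$ finishes the proof. ∎

**Part (i).** By Proposition 3, $X(t)=O(t^{-1/\alpha})$, and $\|x(t)\|^\alpha\asymp1/t$ for each nonzero column. Thus $s(t)\to\infty$. Moreover, $R=\mathsf A(X)-P$ satisfies
$$\int_0^\infty\|R\|\,ds=\int_0^\infty\|R\|\,\|x\|^\alpha dt\lesssim\int_0^\infty(1+t)^{-1-1/\alpha}dt<\infty .$$
Reversibility makes $L$ diagonalizable over $\mathbb R$. Theorem 1 applied to $\xi'=(-L-\epsilon I+R)\xi$ gives
$$\xi(s)=e^{-(\epsilon+\lambda)s}(v_0+o(1)),\qquad Lv_0=\lambda v_0,\quad v_0\ne0.$$
By equation 5,
$$T\sim\frac{e^{(\epsilon+\lambda)\alpha S}}{(\epsilon+\lambda)\alpha\,\|v_0\|^{\alpha}} . \tag{14}$$
This proves (i), with $v=v_0/\|v_0\|$.

**Part (ii).** Discard the null set of inputs that have a constant column. Put $\tau=\log(1+t)$ and $Z=e^{\tau/\alpha}X$. Each column $z$ of $Z$ satisfies
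$$z'=\tfrac1\alpha z-\|z\|^\alpha(L+\epsilon I)z+\|z\|^\alpha Rz,\qquad R=\mathsf A(e^{-\tau/\alpha}Z)-P . \tag{15}$$
The first two terms form an autonomous $C^1$ vector field. On bounded sets, both $R$ and its Lipschitz constant are $O(e^{-\tau/\alpha})$. By part (i), $Z(\tau)$ converges to some $Z^*$.

*The eigenvalue is almost always zero.* Suppose a column has $\lambda>0$. Its limit $z^*$ satisfies $\pi^\top z^*=0$ and $\|z^*\|^\alpha=1/(\alpha(\epsilon+\lambda))$. Applying $\pi^\top$ to the autonomous field in that column gives $(1/\alpha-\epsilon\|z\|^\alpha)\pi^\top z$. So the functional $Z\mapsto\pi^\top z$ is a left eigenvector of the Jacobian at $Z^*$, with eigenvalue
$$\frac{\lambda}{\alpha(\epsilon+\lambda)}>0.$$
Thus $Z^*$ is unstable. By Lemma 2, almost every input has $\lambda=0$ in all columns. We restrict to these inputs. Irreducibility then gives $v=\pm\mathbf 1/\sqrt n$.

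*Differences between nodes.* Fix a column. Since $R\mathbf 1=0$, we have $R=R\Pi$. Hence, on the range of $\Pi$,
$$(\Pi\xi)'=(-L-\epsilon I+\Pi R)\,\Pi\xi,\qquad \Pi\xi(0)\ne0 .$$
By Theorem 1 and equation 14, there is an eigenvalue $\lambda'\ge\gamma$ such that $T^{(\epsilon+\lambda')/(\epsilon\alpha)}\Pi x(T)$ converges to a nonzero $\lambda'$-eigenvector. In particular, $\|\Pi z\|\asymp e^{-\lambda'\tau/(\epsilon\alpha)}$.

It remains to show that $\lambda'>\gamma$ occurs only on a null set. Choose $\nu$ so that $\epsilon\alpha\nu$ exceeds $\gamma$ and is smaller than every larger eigenvalue of $L$. In this column, change variables to $\bar z=(I-\Pi)z$ and $w=e^{\nu\tau}\Pi z$. With $N=\|\bar z+e^{-\nu\tau}w\|^\alpha$, equation 15 becomes
$$\bar z'=\big(\tfrac1\alpha-\epsilon N\big)\bar z+Ne^{-\nu\tau}(I-\Pi)Rw,$$
$$w'=\big(\nu+\tfrac1\alpha\big)w-N(L+\epsilon I)w+N\,\Pi Rw .$$

If $\lambda'>\gamma$, the transformed solution converges to a point with $w=0$ and $\|\bar z\|^\alpha=1/(\epsilon\alpha)$. Consider the autonomous field obtained by setting $R=0$ in all columns and $N=\|\bar z\|^\alpha$. Near the limit point it is $C^1$, and it differs from the full field by a term whose Lipschitz constant tends to $0$. The $w$-component of its linearization depends only on $w$ and equals
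$$\Big(\nu I-\frac{L}{\epsilon\alpha}\Big)w .$$
This map has the eigenvalue $\nu-\gamma/(\epsilon\alpha)>0$, so the limit point is unstable. Lemma 2, applied once for each of the $d$ columns, completes the proof. ∎
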